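\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On the Optimal Rate of Vanishing Relative Error for the Left-Tail of the Sum of Correlated Log-normal Variates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The probability that a sum of correlated Log-normal variates falls below a small threshold $\gamma$ measures outages in wireless systems and large losses in finance. When one summand dominates, Alouini, Ben Rached, Kammoun and Tempone estimated it with a relative error that vanishes as $\gamma\to0$. We determine how fast the relative error can vanish at bounded cost, for every mean and every positive definite covariance matrix. The answer is given by an explicit scale $\eps(\gamma)$. It is essentially a power of $\gamma$ when one summand dominates, and otherwise it is the reciprocal of an iterated logarithm of $1/\gamma$. For every $k$, we construct an unbiased estimator of bounded cost whose relative error is $O(\eps(\gamma)^k)$ on every sample. Conversely, consider any algorithm, biased or not, that uses a bounded expected number of elementary operations, normal distribution functions, solutions of equations and random draws. We prove that its relative error exceeds some fixed power of $\eps(\gamma)$ with probability at least $1/2$.
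\end{abstract}

\section{Introduction}
Sums of Log-normal random variables model the output of diversity receivers under shadowing \cite{BKAT} and the assets underlying Asian and basket options \cite{Duf}. In both settings one needs the probability $\alpha(\gamma)$ that the sum is below a small threshold $\gamma$. Moment-matching formulas such as \cite{Fen} carry no guarantee in this region, which has motivated Monte Carlo methods based on importance sampling (IS) and control variates.

Efficient estimators of the right-tail can be found in \cite{ABJR}. For the left-tail, asymptotically optimal estimators were obtained for independent summands in \cite{AJR,BKAT}, and bounded relative error for exchangeable summands in \cite{DH}. Write $L=\log(1/\gamma)$. For correlated summands, Gulisashvili and Tankov \cite{GT} proposed a mean-shifting scheme whose relative variance grows at most like a power of $L$, under a nondegeneracy condition. Alouini, Ben Rached, Kammoun and Tempone \cite{ABKT} added a control variate and proved that the relative error vanishes when one summand dominates (Assumption A below). Their proof bounds the relative variance by $O(\gamma^{a/2}L^{3/2})$, where $a>0$ depends on the covariance matrix. Botev, Salomone and Mackinlay \cite{BSM} gave a sequential estimator with vanishing relative error under the same assumption, and another with relative variance $O(L^{N+1})$ for $N$ arbitrarily correlated summands.

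More recently, Li, Reimann, Schorlepp and Stadler \cite{LRSS} obtained vanishing relative error, up to a localization, for smooth events in the small-noise limit. Laplace approximations of arbitrary order are developed in \cite{KK}. These works involve one large parameter and a smooth geometry. Our event, once rescaled, tends to an orthant, and it can involve up to $N$ different large parameters.

Our aim is to find the attainable rates. We attach to the covariance matrix an integer $m\in\{1,\dots,N\}$, its \emph{depth}, and set
\begin{equation}\label{scale}
\eps(\gamma)=\begin{cases}\gamma^{a}\log(1/\gamma)&\text{under Assumption A},\\ 1/\log_m(1/\gamma)&\text{otherwise},\end{cases}
\end{equation}
where $\log_m$ is the $m$-fold iterated logarithm. Theorem \ref{upper} gives, for every covariance matrix and every $k$, an unbiased estimator of bounded cost with $|T_k/\alpha-1|\le C\eps^k$ on every sample. In the setting of \cite{ABKT}, the relative variance can thus be made smaller than any prescribed power of $\gamma$. Theorem \ref{lower} shows that the scale \eqref{scale} is optimal for each mean and covariance matrix: no algorithm of bounded expected cost, in the sense of Section \ref{metrics}, beats all of its powers. In particular, a rate polynomial in $\gamma$ is attainable if and only if Assumption A holds.

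Several ingredients come from earlier work. The recursion defining the depth is a dual form of Algorithm 3.1 of Laub, Asmussen, Jensen and Rojas-Nandayapa \cite{LAJR}, who found iterated logarithms in the saddle point of the Laplace transform of the sum; see also \cite{GXY} for $N=2$. We also use their convexity argument for dominating the integrand. Divergent expansions were used in \cite{DMM} to show that certain special functions are not definable from simpler ones, and Lemma \ref{transfer} is an instance of the classical principle that Borel summation preserves differential equations.

Section 2 fixes the setting and the cost model. Section 3 introduces the mean shift, and Section 4 constructs the estimators. Section 5 proves the lower bound, and Section 6 gives examples.

\section{Problem Setting}
Let $N\ge2$ and let $Y\in\R^N$ be Gaussian with mean $\mu$, positive definite covariance matrix $\Sigma$ and density $f$. Put $Q=\Sigma^{-1}$ and $\one=(1,\dots,1)$. We write $\varphi_i$ for the density of $Y_i$ and $\Phi$ for the standard normal distribution function. For $0<\gamma<1$, the quantity of interest is
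\[
\alpha(\gamma)=\PP(S\le\gamma),\qquad S=\sum_{i=1}^Ne^{Y_i}.
\]
The parameters $N,\mu,\Sigma$ are fixed, and bounds are asserted for sufficiently small $\gamma$. Positive constants $C,c$ may change from line to line. They may depend on the parameters and on orders of expansion or differentiation, but not on $\gamma$ or on the sample point.

We classify the summands recursively. Start from $J_0=\{1,\dots,N\}$. At stage $r\ge1$, let $D=I_1\cup\dots\cup I_{r-1}$ and let
\[
\Sigma^{(r)}=\Sigma-\Sigma_{\cdot D}(\Sigma_{DD})^{-1}\Sigma_{D\cdot}
\]
be the covariance matrix of $Y$ given $Y_D$, so that $\Sigma^{(1)}=\Sigma$. Let $b^{(r)}$ minimize $\frac12b\cdot\Sigma^{(r)}b-\one\cdot b$ over the vectors $b\ge0$ supported on $J_{r-1}$. Since $J_{r-1}$ is disjoint from $D$, the quadratic form is positive definite there, and the minimizer is unique and nonzero. Put $d^{(r)}=\Sigma^{(r)}b^{(r)}$. The optimality conditions say that $d^{(r)}_i\ge1$ on $J_{r-1}$, with equality when $b_i^{(r)}>0$. Define
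\begin{gather*}
I_r=\{i:b^{(r)}_i>0\},\qquad K_r=\{i\in J_{r-1}:d_i^{(r)}>1\},\\
J_r=J_{r-1}\setminus(I_r\cup K_r).
\end{gather*}
The \emph{depth} $m$ is the first $r$ with $J_r=\emptyset$. The sets $I=\bigcup_rI_r$ and $K=\bigcup_rK_r$ partition the indices. We assume without loss of generality that $1\in I_1$. We write $b_i=b_i^{(r)}$ for $i\in I_r$, and $\kappa=\sum_{i\in I_1}b_i$.

The case $m=1$ is the nondegeneracy condition of \cite[Remark 1]{GT}. The case $m=1$, $I=\{1\}$, in which $d_j^{(1)}=\Sigma_{1j}/\Sigma_{11}$, is the hypothesis of \cite{ABKT}.

\medskip\noindent\textbf{Assumption A}: $a_j:=\Sigma_{1j}/\Sigma_{11}-1>0$ for all $j\ge2$.

\medskip\noindent In that case we put $a=\min_{j\ge2}a_j$, which completes the definition \eqref{scale}.

\subsection{Review of IS and Control Variate}
Let $\HH=[0,\infty)\times\R^{N-1}$. Suppose that $\alpha=A\int_\HH w$ and that $z$ has a known integral over $\HH$. If $\xi$ has a positive density $g$ on $\HH$, then
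\begin{equation}\label{est}
T=A\left(\frac{w(\xi)-z(\xi)}{g(\xi)}+\int_\HH z\right)
\end{equation}
is unbiased. It is an IS estimator with a control variate of coefficient $-1$, as in \cite{ABKT}. We always take
\[
g(\xi)=2\pi^{-N}\prod_{i=1}^N(1+\xi_i^2)^{-1},
\]
so that $e^{-c|\xi|}/g(\xi)$ is bounded for every $c>0$.

\subsection{Performance Metrics}\label{metrics}
An unbiased estimator has \emph{vanishing relative error} if its relative variance $\mathrm{var}[T]/\alpha^2$ tends to $0$ with $\gamma$. Any rate can be reached by averaging more and more replications, so rates must be compared at bounded cost.

An \emph{algorithm} is a finite flow chart acting on finitely many real registers. Its input is $\gamma$, and it may contain arbitrary real constants depending on $\mu$ and $\Sigma$. One step does one of the following:
\begin{itemize}
\item[(a)] apply $+$, $-$, $\times$, $\exp$, $\arctan$ or $\Phi$;
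\item[(b)] solve a square system of equations, written with the operations (a) in the unknowns and the registers, provided that the real solution is unique and the Jacobian is nonsingular there;
\item[(c)] branch on the sign of a register;
\item[(d)] draw an independent uniform variable on $(0,1)$.
\end{itemize}
Step (b) supplies division, logarithms, the Lambert function, $\Phi^{-1}$, the tangent on $(-\pi/2,\pi/2)$, and exact saddle points. Normal, truncated normal and Cauchy variables can therefore be drawn by inversion. In particular, the model contains the vanishing relative error estimators of \cite{ABKT,BSM}. An algorithm has \emph{bounded expected cost} if its expected number of steps stays bounded as $\gamma\to0$.

\section{Mean-Shifting on Several Scales}
Define positive numbers $x_1=L$ and $x_{r+1}e^{x_{r+1}}=x_r$, so that $x_r\sim\log_r(1/\gamma)$. We abbreviate $x=x_m$. Put
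\[
v^{(r)}=Qd^{(r)},\qquad v=\sum_{r=1}^mx_rv^{(r)},\qquad \Lambda=-\Sigma v,\qquad \delta_i=e^{\Lambda_i}/\gamma.
\]
The vector $\Lambda$ is our mean shift, and $\delta_i$ is the size of the $i$th shifted summand relative to the threshold.

\begin{lem}\label{shift}
The vector $v^{(r)}-b^{(r)}$ is supported on $I_1\cup\dots\cup I_{r-1}$, and $\one\cdot v=\kappa L$. Moreover, $\delta_i=x_r/L$ for $i\in I_r$, and $L\delta_j\le Ce^{-cx}$ for $j\in K$.
\end{lem}

\begin{proof}
The first claim holds because $Q\Sigma_{\cdot D}$ consists of the columns of the identity matrix indexed by $D$. In particular $v^{(1)}=b^{(1)}$. For $r\ge2$, the vector $d^{(1)}$ equals $1$ on the support of $v^{(r)}$, and $d^{(r)}$ vanishes on $I_1$. Hence
\[
\one\cdot v^{(r)}=d^{(1)}\cdot Qd^{(r)}=b^{(1)}\cdot d^{(r)}=0,
\]
which gives $\one\cdot v=\kappa L$.

For $i\in I_r$ we have $d_i^{(q)}=1$ if $q\le r$ and $d_i^{(q)}=0$ if $q>r$. Since $e^{-x_q}=x_q/x_{q-1}$, it follows that $\delta_i=e^{-x_2-\dots-x_r}=x_r/L$. For $j\in K_r$, the same computation and the bound $x_q\le\log x_r$ for $q>r$ give
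\[
L\delta_j=x_r\exp\bigl(-(d_j^{(r)}-1)x_r+O(\log x_r)\bigr)\le Ce^{-cx}.\qedhere
\]
\end{proof}

We now map the rare set onto $\HH$. Let $u_i^*=\log(b_i/\kappa)$ for $i\in I$ and $u_j^*=0$ for $j\in K$. Given $\xi\in\HH$, put
\[
t=\frac{\xi_1}{L},\qquad h_1=0,\qquad h_i=\frac{\xi_i}{\sqrt{x_r}}\ \ (i\in I_r\setminus\{1\}),\qquad h_j=\xi_j\ \ (j\in K),
\]
and
\[
F(h)=\log\sum_{i=1}^N\delta_ie^{u_i^*+h_i},\qquad u=u^*+h-(F(h)+t)\one,\qquad y=\Lambda+u.
\]
Then $\sum_ie^{y_i}=\gamma e^{-t}$. The map $(t,h_2,\dots,h_N)\mapsto y$ is a bijection from $\HH$ onto the rare set. Its Jacobian has absolute value $1$, as one sees in the coordinates $y_1$ and $y_j-y_1$. We also have
\[
f(\Lambda+u)=f(u)\exp\bigl(v\cdot(u-\mu)-\tfrac12v\cdot\Sigma v\bigr).
\]
Put $B_0=\sum_{r\ge2}x_r\sum_{i\in I_r}b_i$. Using $\one\cdot v=\kappa L$, we obtain the exact formula
\begin{equation}\label{rep}
\alpha(\gamma)=A_\gamma\int_\HH w_\gamma(\xi)\,d\xi,\qquad w_\gamma=f(u)e^{-\Psi_\gamma},
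\end{equation}
where
\begin{align*}
\Psi_\gamma&=\kappa\xi_1+\kappa LF(h)-v\cdot h-B_0,\\
A_\gamma&=L^{-1/2}\Bigl(\prod_{r=1}^mx_r^{-|I_r|/2}\Bigr)\exp\bigl(v\cdot(u^*-\mu)-\tfrac12v\cdot\Sigma v-B_0\bigr).
\end{align*}

\section{Improved Algorithm Using Higher-Order Control Variates}
We first show that, up to exponentially small errors in $x$, the integrand $w_\gamma$ depends on $\gamma$ only through the last scale $x$, and does so analytically. Define $G(h)=\log\sum_{i\in I_1}(b_i/\kappa)e^{h_i}$ and
\[
\psi_1(h)=\kappa G(h)-\sum_{i\in I_1}b_ih_i,\qquad \psi_r(h)=\sum_{i\in I_r}b_i(e^{h_i}-1-h_i)\quad(r\ge2).
\]
Each $\psi_r$ is convex and vanishes at $0$ together with its gradient. Its quadratic Taylor term $\psi_r^0$ is positive definite in the variables indexed by $I_r\setminus\{1\}$. For $r=1$, this is because $\psi_1^0$ is a multiple of the variance of the $h_i$ under the weights $b_i/\kappa$, and $h_1=0$.

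Let $\xi^{(r)}$ and $\xi^K$ be obtained from $\xi$ by setting to zero the coordinates outside $I_r\setminus\{1\}$ and outside $K$, respectively. For a parameter $s$, put $\bar w_s=f(\bar u_s)e^{-\bar\Psi_s}$, where
\begin{align*}
\bar\Psi_s&=\kappa\xi_1+\sum_{r<m}\psi_r^0(\xi^{(r)})+s^{-2}\psi_m(s\xi^{(m)}),\\
\bar u_s&=u^*+s\xi^{(m)}+\xi^K-\begin{cases}\bigl(G(s\xi^{(1)})+s^2\xi_1\bigr)\one,&m=1,\\0,&m\ge2.\end{cases}
\end{align*}
The singularity at $s=0$ is removable. Up to a constant, $\bar w_0$ is the product of an exponential density in $\xi_1$ and a Gaussian density in the other coordinates.

\begin{lem}\label{compare}
Let $s=x^{-1/2}$. Then $w_\gamma=\bar w_s(1+O(e^{-cx}))$ uniformly for $|\xi|\le x^{1/8}$. Moreover, $w_\gamma+\bar w_s\le Ce^{-c|\xi|}$ on all of $\HH$.
\end{lem}

\begin{proof}
Call a quantity \emph{negligible} if it is $O(e^{-cx})$ uniformly for $|\xi|\le x^{1/8}$. On that set, $|h_i|\le1$ for $i\in I$. Lemma \ref{shift} gives
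\[
F=G+\log\Bigl(1+\frac{e^{-G}B}{\kappa L}\Bigr),\qquad B=\sum_{r\ge2}x_r\sum_{i\in I_r}b_ie^{h_i}+\kappa\sum_{j\in K}L\delta_je^{\xi_j},
\]
and the sum over $K$ is negligible. If $m=1$, it follows that $L(F-G)$ is negligible, and hence so are $\Psi_\gamma-\bar\Psi_s$ and $u-\bar u_s$.

Let $m\ge2$. For $r<m$ we have $x\le x_{r+1}\le\log x_r$. Any fixed power of $x_{r+1}$ divided by $\sqrt{x_r}$ is therefore negligible. Since $B=O(x_2)$ and $G=O(|\xi|/\sqrt L)$, the difference
\[
\kappa L(F-G)-B=O(B|G|+B^2/L)
\]
is negligible. By Lemma \ref{shift}, so is
\[
v\cdot h-\sum_rx_rb^{(r)}\cdot h=O\Bigl(\sum_{r<m}x_{r+1}|\xi|/\sqrt{x_r}\Bigr).
\]
Thus $\Psi_\gamma=\kappa\xi_1+\sum_rx_r\psi_r(\xi^{(r)}/\sqrt{x_r})$ up to a negligible term. For $r<m$, the $r$th summand is $\psi_r^0(\xi^{(r)})+O(|\xi|^3/\sqrt{x_r})$. Hence $\Psi_\gamma-\bar\Psi_s$ is negligible. So is $u-\bar u_s$, because $F$, $t$ and the $h_i$ with $i\in I\setminus I_m$ are negligible.

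In both cases $|\nabla\log f|\le C(1+|\xi|)$ between $u$ and $\bar u_s$. This proves the first claim.

For the second claim, note that $u_j-u_1=\bar u_{s,j}-\bar u_{s,1}=\xi_j-u_1^*$ for $j\in K$. Therefore
\begin{equation}\label{gaussK}
f(u)+f(\bar u_s)\le Ce^{-c|\xi^K|^2}\quad\text{on }\HH.
\end{equation}
Deleting the terms indexed by $K$ from $F$ produces a function $\Psi_\gamma^\circ\le\Psi_\gamma$. Both $\Psi^\circ_\gamma$ and $\bar\Psi_s$ are convex functions of $\xi_I=(\xi_i)_{i\in I}$. By the computation above, they converge locally uniformly to $\bar\Psi_0$. This limit vanishes at $0$ and is positive on the compact set $\{|\xi_I|=1,\ \xi_1\ge0\}$. For small $\gamma$, each of the two functions thus increases by at least a fixed $c>0$ from the origin to that set. Convexity along rays gives the lower bound $c|\xi_I|-C$ for both. Together with \eqref{gaussK}, this proves the claim.
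\end{proof}

Expand $\bar w_s(\xi)=\bar w_0(\xi)\sum_{j\ge0}s^jP_j(\xi)$ at $s=0$. The $P_j$ are polynomials that do not depend on $\gamma$, since the Taylor coefficients of $\log(\bar w_s/\bar w_0)$ are such polynomials. Our first control function is
\[
z_k=\bar w_0\sum_{j<2k}x^{-j/2}P_j .
\]
Its integral is a polynomial in $x^{-1/2}$ whose coefficients are given by Gaussian and exponential moments.

\begin{lem}\label{general}
For every $k\ge1$, with $s=x^{-1/2}$,
\[
|w_\gamma-z_k|+|\bar w_s-z_k|\le Cx^{-k}e^{-c|\xi|}\quad\text{on }\HH.
\]
\end{lem}

\begin{proof}
Fix $\xi$ and consider complex $s$ with $|s|\le c_0(1+|\xi|)^{-3}$, where $c_0$ is a small constant. On this disc, $\bar\Psi_s$ and $\bar u_s$ are holomorphic, with $\bar\Psi_s-\bar\Psi_0=O(|s||\xi|^3)$ and $\bar u_s-\bar u_0=O(|s||\xi|)$. Hence $|\bar w_s/\bar w_0|\le C$. On the disc of half the radius, Cauchy's estimates bound the Taylor remainder of order $2k$ of this ratio by $C|s|^{2k}(1+|\xi|)^{6k}$.

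The point $s=x^{-1/2}$ lies in the smaller disc when $|\xi|\le x^{1/8}$ and $x$ is large. With the first part of Lemma \ref{compare}, this proves the bound for such $\xi$. For $|\xi|>x^{1/8}$, each of $w_\gamma$, $\bar w_s$ and $|z_k|$ is at most $Ce^{-2c|\xi|}\le Ce^{-cx^{1/8}}e^{-c|\xi|}$.
\end{proof}

Under Assumption A, it is better to expand in the ratio of the small summands to the dominant one. The following notation does not require that assumption and will be used again in Section 5. Put
\begin{gather*}
\eta(y)=\one\cdot Q(y-\mu),\qquad\chi=\one\cdot Q\one,\qquad\rho_i(y)=\sum_{j\ne i}e^{y_j-y_i},\\
\Theta(\rho,\eta)=\exp\Bigl(\eta\log(1+\rho)-\frac\chi2\log^2(1+\rho)\Bigr).
\end{gather*}
Expanding the quadratic form in $f$ gives
\begin{equation}\label{theta}
f\bigl(y-\log(1+\rho)\one\bigr)=f(y)\,\Theta(\rho,\eta(y)).
\end{equation}
Let $\Theta_k=\sum_{n<k}\theta_n(\eta)\rho^n$ be the Taylor polynomial of $\Theta$ in $\rho$, with $\Theta_0=0$. The polynomial $\theta_n$ has degree $n$ and leading coefficient $1/n!$. Taylor's theorem and the inequality $\log(1+N)<N$ give, for all $k,j\ge0$,
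\begin{equation}\label{taylor}
\begin{aligned}
|\partial_\eta^j(\Theta-\Theta_k)|&\le C\rho^ke^{N|\eta|}&&(0\le\rho\le N),\\
|\partial_\eta^j\Theta_k|&\le C\rho^ke^{N|\eta|}&&(\rho\ge1).
\end{aligned}
\end{equation}
Conditionally on $Y_i=\ell$, we can write
\begin{equation}\label{cond}
\eta(Y)=\frac{\ell}{\Sigma_{ii}}+W_{i0},\qquad Y_j-Y_i=\Bigl(\frac{\Sigma_{ij}}{\Sigma_{ii}}-1\Bigr)\ell+W_{ij}\quad(j\ne i).
\end{equation}
Here the $W$'s are jointly Gaussian with a law that does not depend on $\ell$, and $W_{ij}$ has positive variance for $j\ne0,i$. Consequently
\[
E_{i,n}(\ell)=\E\bigl[\theta_n(\eta(Y))\rho_i(Y)^n\mid Y_i=\ell\bigr]
\]
is an explicit finite sum of polynomials times exponentials in $\ell$.

Now suppose that Assumption A holds. Then $u^*=0$, $h=\xi^K$ and $F=\log(1+\rho)$, where $\rho=\sum_{j\ge2}\gamma^{a_j}e^{\xi_j}$. Put $y^\circ=\Lambda+h-t\one$ and $w^\circ=f(h-t\one)e^{-\kappa\xi_1}$. We have $\rho=\rho_1(y^\circ)$ and $\eta(y^\circ)=\eta(h-t\one)-\kappa L$, so \eqref{theta} gives $w_\gamma=w^\circ\Theta(\rho,\eta(y^\circ))$. Our second control function is
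\[
z_k^A=w^\circ\,\Theta_k(\rho,\eta(y^\circ)).
\]
The map $\xi\mapsto y^\circ$ sends $\HH$ onto $\{y_1\le-L\}$, and $A_\gamma w^\circ d\xi=f(y^\circ)dy^\circ$. Hence
\begin{equation}\label{alphak}
\alpha_k:=A_\gamma\int_\HH z_k^A=\int_{-\infty}^{-L}\varphi_1(\ell)\sum_{n<k}E_{1,n}(\ell)\,d\ell .
\end{equation}
Completing squares and integrating by parts expresses $\alpha_k$ in finite terms through $\exp$ and $\Phi$. Note that $\alpha_1$ is the mean of the control variate of \cite{ABKT}.

\begin{lem}\label{dominant}
Under Assumption A, $|w_\gamma-z_k^A|\le C(\gamma^aL)^ke^{-c|\xi|}$ on $\HH$ for every $k\ge1$.
\end{lem}

\begin{proof}
By the argument for \eqref{gaussK} and because $F\ge0$, both $w_\gamma$ and $w^\circ$ are at most $Ce^{-c|\xi^K|^2-\kappa\xi_1}$. For a fixed constant $C_0$ we also have
\[
\rho\le N\gamma^ae^{|\xi^K|},\qquad|\eta(y^\circ)|\le C_0\bigl(L+|\xi^K|+\xi_1/L\bigr).
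\]
Apply the first bound of \eqref{taylor} when $\rho\le1$. When $\rho>1$, bound $w_\gamma$ and $z_n^A$ separately, using the second. For each $n$ this yields
\[
|w_\gamma-z_n^A|\le Ce^{-c|\xi^K|^2-\kappa\xi_1}\rho^ne^{N|\eta(y^\circ)|}\le C\gamma^{na-NC_0}e^{-c|\xi|}.
\]
Choose $n>k$ with $na-NC_0\ge ka$. Since $\theta_j$ has degree $j$, each term of $z_n^A-z_k^A$ satisfies $|w^\circ\theta_j\rho^j|\le C(\gamma^aL)^je^{-c|\xi|}$ with $j\ge k$. The claim follows.
\end{proof}

Let $T_k$ be the estimator \eqref{est} with $A=A_\gamma$ and $w=w_\gamma$, taking $z=z_k^A$ under Assumption A and $z=z_k$ otherwise. We can now state our first main result.

\begin{thm}\label{upper}
For every $\mu$, every positive definite $\Sigma$ and every $k\ge1$, the estimator $T_k$ is unbiased and is computed in a number of steps that does not depend on $\gamma$. For sufficiently small $\gamma$, every realization satisfies
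\[
\left|\frac{T_k}{\alpha(\gamma)}-1\right|\le C\eps(\gamma)^k .
\]
In particular, $\mathrm{var}[T_k]/\alpha^2(\gamma)=O(\eps(\gamma)^{2k})$.
\end{thm}

\begin{proof}
Unbiasedness follows from \eqref{rep}. The numbers $x_r$ are obtained by $m$ steps of type (b), and $\xi$ from $N$ uniform variables. All the other quantities are given by fixed finite formulas.

Lemma \ref{general} implies that $\alpha/A_\gamma\to\int\bar w_0>0$. Since $x\sim\log_m(1/\gamma)$, Lemmas \ref{general} and \ref{dominant} give $|w_\gamma-z|\le C\eps^ke^{-c|\xi|}$. Therefore
\[
\frac{|T_k-\alpha|}{A_\gamma}\le\sup_\HH\frac{|w_\gamma-z|}{g}+\int_\HH|w_\gamma-z|\le C\eps^k.\qedhere
\]
\end{proof}

\section{Optimality of the Scale}
Call an analytic function $q$ on an interval \emph{differentially algebraic} (DA) if $P(q,q',\dots,q^{(n)})=0$ for some nonzero real polynomial $P$. Equivalently, $q$ and its derivatives generate a field of finite transcendence degree over $\R$. Sums, products and derivatives of DA functions are thus DA.

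The idea is that an algorithm beating every power of $\eps$ would make a certain asymptotic series satisfy an algebraic differential equation. The growth of Log-normal moments will rule this out. We rely on two published results.

\medskip\noindent\textbf{Maillet's theorem} \cite{Mai,Mal}. If a formal power series $q=\sum c_nt^n$ satisfies $P(t,q,q',\dots,q^{(j)})=0$ for a nonzero polynomial $P$, then $|c_n|\le C^{n+1}(n!)^C$ for some $C$.

\medskip\noindent\textbf{Wilkie's theorem} \cite{Wil}. The real field expanded by the everywhere defined Pfaffian functions is o-minimal. In particular, a subset of $\R$ defined by a first-order formula in $+,\times,<,\exp,\arctan,\Phi$ and real constants is a finite union of points and intervals.

\medskip Call a function \emph{tame} if, for all sufficiently large arguments, it is computed by one fixed finite sequence of steps of types (a) and (b).

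\begin{lem}\label{tame}
A tame function is analytic and DA on a half-line, and its derivative is tame. Moreover:
\begin{itemize}
\item[(i)] if $q_1,q_2$ are tame and $|q_1|\le q_2$ along a sequence tending to infinity, then this inequality holds for all large arguments;
\item[(ii)] if a tame $q(x)$ is $O(x^{-B})$, or $O(e^{-Bx})$, then so is each of its derivatives.
\end{itemize}
\end{lem}

\begin{proof}
Step (a) preserves analyticity. So does step (b), by uniqueness and the implicit function theorem. Consider the field generated over $\R$ by the argument, the values of all intermediate expressions, and $e^{-y^2/2}$ for each argument $y$ of $\Phi$. Here we include the subexpressions of each system, evaluated at its solution. This field is finitely generated. By the chain rule and implicit differentiation, it is closed under differentiation. Hence the output is DA, and its derivative is a rational function of the generators.

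By Wilkie's theorem, a tame function is eventually positive, eventually negative or eventually zero. Nonzero denominators therefore do not vanish for large arguments, so the derivative is tame. Applying the same fact to $q_2\pm q_1$ gives (i). Applying it to $q''$ shows that $q'$ is eventually monotone. Then $q'(x)$ lies between $q(x)-q(x-1)$ and $q(x+1)-q(x)$, and (ii) follows by induction.
\end{proof}

The next lemma turns an approximation to all orders into an exact differential equation.

\begin{lem}\label{transfer}
Let $\psi$ be analytic and convex on $\R^d$, with $\psi(0)=0$, $\nabla\psi(0)=0$ and $\nabla^2\psi(0)$ positive definite. Let $\omega>0$ be analytic, with $\int\psi^j\omega<\infty$ for all $j\ge0$, and put
\begin{equation}\label{laplace}
H(x)=\int_{\R^d}e^{-x\psi(y)}\omega(y)\,dy.
\end{equation}
Suppose that $q$ is tame and that, along some sequence tending to infinity, $q(x)-H(x)=O(x^{-k})$ for every $k$. Then $H$ is DA on $(0,\infty)$.
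\end{lem}

\begin{proof}
Let $\mathcal A$ be the set of functions on $(0,\infty)$ of the form
\[
c_0+\int_0^\infty e^{-x\lambda^2}V(\lambda)\,d\lambda,
\]
where $c_0\in\R$, $V$ is analytic on $\R$, and $\int_0^\infty\lambda^j|V|<\infty$ for all $j\ge0$. Differentiation replaces $V$ by $-\lambda^2V$. By polar coordinates, the product of two such integrals has the kernel
\[
V(\lambda)=\lambda\int_0^{\pi/2}V_1(\lambda\cos\phi)V_2(\lambda\sin\phi)\,d\phi .
\]
Hence $\mathcal A$ is an algebra closed under differentiation. By Watson's lemma, each member has the expansion
\[
c_0+\sum_{n\ge0}\frac{V^{(n)}(0)}{2\,n!}\,\Gamma\Bigl(\frac{n+1}2\Bigr)x^{-(n+1)/2}\qquad(x\to\infty),
\]
and its derivative has the termwise differentiated expansion. Since $V$ is analytic, a member of $\mathcal A$ that is $O(x^{-k})$ for every $k$ is identically zero.

We check that $H\in\mathcal A$. For a unit vector $\nu$ and $r\in\R$, the function $\psi(r\nu)/r^2$ is positive and jointly analytic, including at $r=0$. By convexity, $\lambda=r\sqrt{\psi(r\nu)/r^2}$ has a positive derivative in $r$ and maps $\R$ onto $\R$. Its inverse $r(\lambda,\nu)$ is thus jointly analytic. Polar coordinates give $H$ the kernel
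\[
V(\lambda)=\int_{|\nu|=1}\omega(r\nu)\,r^{d-1}\,\partial_\lambda r\,d\nu .
\]
This kernel is analytic because the sphere is compact, and its moments are finite by hypothesis.

Let $H_k$ be a partial sum of the expansion of $H$ with error $O(x^{-k})$. It is tame. By Lemma \ref{tame}, $q-H_k$ and all its derivatives are $O(x^{-k})$. Hence $q^{(j)}-H^{(j)}=O(x^{-k})$ for all $j$ and $k$. Take a nonzero polynomial with $P(q,\dots,q^{(n)})=0$. Since the derivatives of $H$ are bounded, $P(H,\dots,H^{(n)})$ is $O(x^{-k})$ for every $k$. It belongs to $\mathcal A$, so it vanishes.
\end{proof}

We next show that the series built from the $E_{i,n}$ cannot be the expansion of a DA function. The sign $\tau=-1$ below corresponds to the left-tail and $\tau=1$ to the right-tail.

\begin{lem}\label{series}
Let $\tau\in\{-1,1\}$, and let $M$ be a nonempty set of indices with a common variance $\Sigma_{ii}=\sigma^2$. Assume that $a_{ij}:=\tau(1-\Sigma_{ij}/\sigma^2)>0$ for all $i\in M$ and $j\ne i$. Put
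\[
p_k(L)=\sum_{i\in M}\varphi_i(\tau L)\sum_{n<k}E_{i,n}(\tau L).
\]
Let $p$ be analytic on a half-line. Suppose that, for each $j\ge0$ and $B>0$,
\begin{equation}\label{approx}
(p-p_k)^{(j)}(L)=O\bigl(e^{-L^2/(2\sigma^2)-BL}\bigr)\qquad(L\to\infty)
\end{equation}
holds for all sufficiently large $k$. Then $p$ is not DA.
\end{lem}

\begin{proof}
Put $\underline a_i=\min_{j\ne i}a_{ij}$ and $a_*=\min_{i\in M}\underline a_i$. Among the indices with $\underline a_i=a_*$, let $M_*$ be the set of those maximizing $\tau\mu_i$, and fix $i_*\in M_*$. Then
\[
\varphi_i(\tau L)/\varphi_{i_*}(\tau L)=C_ie^{-\lambda_iL},\qquad\lambda_i=\tau(\mu_{i_*}-\mu_i)/\sigma^2,
\]
with $C_i=1$ on $M_*$. By \eqref{cond}, the term $(i,n)$ of $p_k/\varphi_{i_*}(\tau L)$ is a finite combination of monomials $L^je^{-\beta L}$ with $0\le j\le n$ and $\beta\ge\lambda_i+n\underline a_i$. Letting $k\to\infty$ defines a formal series in which only finitely many monomials have $\beta$ below any given bound.

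Give $L^je^{-\beta L}$ the \emph{weight} $\beta-a_*j$. The monomials of the term $(i,n)$ have weight at least $\lambda_i+n(\underline a_i-a_*)$. If $\underline a_i>a_*$, this is positive for all large $n$. If $\underline a_i=a_*$, it is nonnegative, and it is positive unless $i\in M_*$. So only finitely many monomials have negative weight. Let $R$ be their sum, and let $\hat q$ be the rest of the series.

The monomials of weight zero are the powers of $t=Le^{-a_*L}$. The part of $\hat q$ of weight zero is thus a power series $q_0(t)=\sum c_nt^n$. By \eqref{cond} and the leading coefficient of $\theta_n$, for all large $n$,
\[
c_n=\frac{(\tau/\sigma^2)^n}{n!}\sum_{i\in M_*}\E\Bigl[\Bigl(\sum_{j\ne i:\,a_{ij}=a_*}e^{W_{ij}}\Bigr)^n\Bigr].
\]
Each $W_{ij}$ here has positive variance, so $|c_n|\ge e^{cn^2}$ for large $n$.

Suppose that $p$ is DA. Then so is $q=p/\varphi_{i_*}(\tau L)-R$, say $P(q,\dots,q^{(r)})=0$. Put $\tilde q_k=p_k/\varphi_{i_*}(\tau L)-R$. For large $k$, it contains only monomials of nonnegative weight, so it is bounded together with its derivatives. Given $B$, \eqref{approx} then shows that $P(\tilde q_k,\dots,\tilde q_k^{(r)})=O(e^{-BL})$ for large $k$. This expression is a finite sum of monomials, so all those with $\beta<B$ cancel. As $B$ is arbitrary, $P(\hat q,\dots,\hat q^{(r)})=0$ formally.

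On series with nonnegative weights, taking the part of weight zero is a ring homomorphism. It turns $d/dL$ into $\mathcal D=-a_*t\,d/dt$, because lowering the power of $L$ raises the weight. Hence $P(q_0,\mathcal Dq_0,\dots,\mathcal D^rq_0)=0$. This is a nontrivial algebraic differential equation, since the powers of $\mathcal D$ and of $d/dt$ are related by an invertible triangular substitution over $\R(t)$. The growth of $c_n$ contradicts Maillet's theorem.
\end{proof}

The following consequence also gives a precise sense to the common statement that the density of the sum has no closed form.

\begin{prop}\label{density}
For every $N\ge2$, every $\mu$ and every positive definite $\Sigma$, the density $p$ of $\log S$ is analytic on $\R$ and is not DA on any interval.
\end{prop}

\begin{proof}
The vector $Y-\chi^{-1}\eta(Y)\one$ is uncorrelated with $\eta(Y)$, hence independent of it. Thus $\log S$ is the sum of the nondegenerate Gaussian variable $\eta(Y)/\chi$ and an independent variable, and $p$ is analytic. A differential equation on an interval therefore extends to $\R$. It suffices to apply Lemma \ref{series} with $\tau=1$ and with $M$ the set of indices of maximal variance $\sigma^2$. Positive definiteness gives $\Sigma_{ij}<\sigma^2$ for $j\ne i$, as required.

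Split $\R^N$ according to the index $i$ of the largest coordinate. On each piece use the variables $y=Y-Y_i\one$ and $\ell=\log S=Y_i+\log(1+\rho_i(y))$, which have unit Jacobian. By \eqref{theta},
\[
p(\ell)=\sum_{i=1}^N\int_{\{y_i=0,\ y\le0\}}f(y+\ell\one)\,\Theta\bigl(\rho_i(y),\eta(y+\ell\one)\bigr)\,dy,
\]
where $dy$ integrates the coordinates other than $i$. Replacing $\Theta$ by $\Theta_k$ and dropping the constraint $y\le0$ turns the $i$th integral into $\varphi_i(\ell)\sum_{n<k}E_{i,n}(\ell)$. Let $\Delta_{i,k}$ be the error of this replacement.

We have $\rho_i\le N$ when $y\le0$, and $\rho_i\ge1$ otherwise. Also $\partial_\ell f=-\eta f$ and $\partial_\ell\eta=\chi$. Differentiating under the integral and using \eqref{taylor}, we get
\[
|\Delta_{i,k}^{(j)}(\ell)|\le C\varphi_i(\ell)\,\E\bigl[\rho_i(Y)^ke^{2N|\eta(Y)|}\mid Y_i=\ell\bigr].
\]
Let $\ell\ge0$. For $i\in M$, \eqref{cond} bounds this by $C\varphi_i(\ell)e^{(2N/\sigma^2-ka_*)\ell}$. For $i\notin M$ take $k=0$, so that $\Delta_{i,0}$ is the whole $i$th integral. Its bound $C\varphi_i(\ell)e^{2N\ell/\Sigma_{ii}}$ is $O(e^{-\ell^2/(2\sigma^2)-B\ell})$ for every $B$, because $\Sigma_{ii}<\sigma^2$. This proves \eqref{approx}.
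\end{proof}

\begin{prop}\label{core}
Suppose that Assumption A fails. Then, with $s=x^{-1/2}$, we have $\int_\HH\bar w_s=x^{d/2}H(x)$, where $H$ is an integral \eqref{laplace} whose $\psi$ and $\omega$ satisfy the conditions of Lemma \ref{transfer}, and $H$ is not DA on $(0,\infty)$.
\end{prop}

\begin{proof}
Let $f_I$ be the density of $(Y_i)_{i\in I}$. Integrating out $\xi^K$ replaces $f$ by $f_I$.

\emph{Case $m\ge2$.} Integrate out the coordinates outside $I_m$ and put $h=s\xi^{(m)}$. This gives the formula with $d=|I_m|$ and $\psi=\psi_m$. The amplitude $\omega(h)$ is a positive multiple of $f_I(u^*_I+h)$, hence of a nondegenerate Gaussian density on $\R^{I_m}$. The conditions of Lemma \ref{transfer} hold.

The function $H$ is smooth on $[0,\infty)$, with Taylor coefficients $(-1)^n\int\psi^n\omega/n!$ at $0$. For $i\in I_m$ we have $\psi\ge b_ie^{h_i}/2$ when $h_i\ge2$, so $\int\psi^n\omega\ge e^{cn^2}$ for large $n$. An algebraic differential equation for $H$ would be inherited by this Taylor series, contrary to Maillet's theorem.

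\emph{Case $m=1$.} Here $|I|\ge2$ and $x=L$. Return to the variables $(h_i)_{i\in I\setminus\{1\}}$ and $t$. Write $t=|\zeta|^2$ with $\zeta\in\R^2$, so that $dt$ becomes $d\zeta/\pi$. This gives the formula with $d=|I|+1$ and
\[
\psi(h,\zeta)=\psi_1(h)+\kappa|\zeta|^2,\qquad\omega(h,\zeta)=\pi^{-1}f_I(u_I),
\]
where $u_I=u_I^*+h-(G(h)+|\zeta|^2)\one$. The phase is analytic and convex, with a nondegenerate minimum $0$ at the origin. The image of $\omega\,dh\,d\zeta$ under $u_I$ is the Gaussian law $f_I$ restricted to $\{\sum_{i\in I}e^{u_i}\le1\}$, and $\psi=\sum_{i\in I}b_i(u_i^*-u_i)$. All moments of $\psi$ are therefore finite.

The derivation of \eqref{rep}, with $G$ in place of $F$, shows that
\[
\PP\Bigl(\sum_{i\in I}e^{Y_i}\le e^{-L}\Bigr)=A_\gamma\int_\HH\bar w_s=A_\gamma L^{d/2}H(L).
\]
The factor $A_\gamma L^{d/2}$ is the exponential of a quadratic polynomial in $L$. If $H$ were DA, differentiation would show that the density of $\log\sum_{i\in I}e^{Y_i}$ is DA on $(-\infty,0)$. This contradicts Proposition \ref{density} for the vector $(Y_i)_{i\in I}$.
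\end{proof}

Our second main result is the converse of Theorem \ref{upper}. It does not assume that the estimator is unbiased or that it is based on IS.

\begin{thm}\label{lower}
Let $N\ge2$, let $\mu$ be arbitrary and let $\Sigma$ be positive definite. Let $T$ be the output of any algorithm of bounded expected cost in the sense of Section \ref{metrics}. Then there is an integer $k$ such that, for all sufficiently small $\gamma$,
\[
\PP\left(\left|\frac{T}{\alpha(\gamma)}-1\right|>\eps(\gamma)^k\right)\ge\frac12 .
\]
In particular, $\E[(T/\alpha-1)^2]\ge\eps(\gamma)^{2k}/2$.
\end{thm}

\begin{proof}
Suppose not. Then there are thresholds $\gamma_n\to0$ at which
\begin{equation}\label{toogood}
|T/\alpha(\gamma_n)-1|\le\eps(\gamma_n)^n
\end{equation}
with probability greater than $1/2$. Run the algorithm at all thresholds with one sequence $U$ of uniform variables, and let $C_1$ bound the expected cost. By Markov's inequality, for each large $n$ the run at $\gamma_n$ satisfies \eqref{toogood} and takes at most $4C_1$ steps with probability at least $1/4$. Infinitely many of these events therefore occur with probability at least $1/4$. Fix a value of $U$ for which they do.

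There are finitely many paths of length at most $4C_1$ in the flow chart, so infinitely many of these successful runs follow the same path. With $U$ fixed, the set of $\gamma$ for which this path is followed and all its steps are legal is defined by a first-order formula. By Wilkie's theorem, it contains an interval $(0,\gamma_0)$. The output $T$ is thus a tame function of $L$. It is also a tame function of $x$, since $L$ is obtained from $x$ by iterating $x\mapsto xe^x$. Along our subsequence, $T/\alpha-1=O(\eps^k)$ for every $k$.

Suppose first that Assumption A fails. The function $q(x)=T/(A_\gamma x^{d/2})$ is tame. By \eqref{rep}, Lemma \ref{general} and Proposition \ref{core}, we have $q(x)-H(x)=O(x^{-k})$ along the subsequence for every $k$. Lemma \ref{transfer} implies that $H$ is DA, which contradicts Proposition \ref{core}.

Suppose now that Assumption A holds. The functions $\alpha_k$ of \eqref{alphak} are tame in $L$. Lemma \ref{dominant} gives $\alpha-\alpha_k=O(\eps^k\alpha)$, and $\alpha\le\PP(Y_1\le-L)\le e^{-L^2/(2\Sigma_{11})+CL}$. Given $B>0$, for all large $k$ the tame function
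\[
e^{L^2/(2\Sigma_{11})}(T-\alpha_k)
\]
is therefore $O(e^{-BL})$ along the subsequence. By Lemma \ref{tame}, this bound holds for all large $L$, and also for every derivative. By \eqref{alphak}, $-d\alpha_k/dL$ is the function $p_k$ of Lemma \ref{series} with $\tau=-1$ and $M=\{1\}$. Hence $p=-dT/dL$ satisfies \eqref{approx} and is not DA. Since $p$ is tame, this contradicts Lemma \ref{tame}.
\end{proof}

The two theorems show what the hypotheses of the earlier literature mean for simulation. At bounded expected cost, a relative variance $O(\gamma^c)$ is attainable for some $c>0$ if and only if Assumption A of \cite{ABKT} holds. A relative variance $O(L^{-c})$ is attainable for some $c>0$ if and only if the nondegeneracy condition of \cite{GT} holds. In each case, it is then attainable for every $c$.

\section{Examples}
We compute the scale in three standard models.

\emph{A dominant summand.} The four-dimensional example of \cite{ABKT} has $\Sigma_{11}=1$ and $\Sigma_{1j}=2$ for $j\ge2$, so $a=1$. The bound obtained there for the relative variance is $O(\gamma^{1/2}L^{3/2})$. The estimator $T_1$ already achieves $O(\gamma^2L^2)$, and $T_k$ achieves $O(\gamma^{2k}L^{2k})$.

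\emph{Independent summands.} If $\Sigma$ is diagonal, then $b_i=1/\Sigma_{ii}$ for all $i$, so $m=1$ and $|I|=N$. Every power of $1/\log(1/\gamma)$ is attainable at bounded cost, and no positive power of $\gamma$ is.

\emph{Asian options.} In the Black--Scholes model with monitoring dates $0<t_1<\dots<t_N$, we have $\Sigma_{ij}=\sigma^2\min(t_i,t_j)$. The first column is constant, so $I_1=\{1\}$ and $J_1=\{2,\dots,N\}$. Conditioning on $Y_1$ gives a matrix of the same form with dates $t_i-t_1$. By induction, $m=N$. The attainable rates are the powers of $1/\log_N(1/\gamma)$, so each monitoring date adds one iteration of the logarithm.

\section{Conclusion}
For each nondegenerate Log-normal vector, we identified the scale on which the relative error of a left-tail estimator can vanish at bounded cost. IS with a higher-order control variate attains every power of this scale on every sample, and no algorithm in our model beats all of its powers. The results are asymptotic for fixed $N$, $\mu$ and $\Sigma$. We have not optimized the constants or tested the estimators numerically. The lower bound concerns the operations of Section \ref{metrics}, and its proof does not cover additional primitives that are not DA, such as the Gamma function.

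\end{document}
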